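# Rational Noise Correlations Can Lower the Pre-Log of Gaussian Broadcast Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pre-log of the sum capacity of the real $k$-receiver Gaussian broadcast channel with noiseless feedback is shown to depend on the arithmetic nature of the noise correlations. The noises have unit variance and a covariance matrix of rank $r<k$ in general position, so the cut-set bound on the pre-log is $k/r$. For rational covariance matrices of rank $r\ge3$, this bound is attained if and only if the range of the matrix is a controlled invariant subspace of a diagonal system with distinct real modes and a common scalar input. The condition always holds when $k\le r+2$ and never holds when $k>2r$. The converse applies to all codes, linear or not, and is obtained by gluing copies of a code along common channel outputs. In contrast, a nonlinear code attains $k/r$ for almost every covariance matrix of rank $r\ge2$. Hence, for $r\ge3$ and $k\ge r+3$, the pre-log is discontinuous at a dense set of rank-$r$ matrices.

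## I. Introduction

Consider a single-antenna sender with independent messages for $k$ receivers. Each receiver observes the input in additive white Gaussian noise (AWGN) of unit variance, and all outputs are returned to the sender without error. Without feedback, the sum capacity of this broadcast channel (BC) under power constraint $P$ is $\frac12\log(1+P)$, whatever the correlation among the noises. With feedback it can be larger [1], and even its pre-log, the factor multiplying $\frac12\log P$ at high power, can exceed one [2]. Ardestanizadeh, Minero, and Franceschetti [3] proved that the pre-log is at most $k-r+1$ when the noise covariance has rank $r$. Using a code derived from linear quadratic Gaussian (LQG) control, they attained this value for specially structured covariances in the complex version of the model.

In this paper, we ask whether rank information determines the pre-log. We therefore consider covariances in *general position*, for which every subset of the noises, and every subset of the outputs, has the largest rank that $r$ allows. All of these have the same cut-set bound $k/r$. We show that they do not all have the same pre-log.

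First, we return to the state recursion of the LQG code, which has a diagonal matrix $A$ with distinct modes and the all-ones input vector $B$. If the subspace in which the noise lives is $(A,B)$-invariant for some real $A$ of this form, then a disturbance decoupling controller attains pre-log $k/r$.

Next, we prove our main result: for rational covariances of rank $r\ge3$ in general position, this control-theoretic condition is also necessary. When it fails, no code of any kind attains $k/r$. It fails for every such covariance if $k>2r$. Rationality cannot be dropped, since we also construct a code that attains $k/r$ for almost every covariance. The tool behind the converse is a new outer bound. It also yields a nine-receiver channel in general position whose pre-log is exactly $2$, while its cut-set bound is $9/4$.

Finally, we describe the closest earlier work. Gastpar, Lapidoth, Steinberg, and Wigger [4] determined the pre-log for two receivers, and for any number of receivers when $r=1$, allowing unequal variances. In those cases cut-set bounds are tight and arithmetic plays no role. Belhadj Amor, Steinberg, and Wigger [5] characterized linear feedback codes for independent noises through duality. We know of no earlier pre-log converse for the AWGN-BC with noiseless feedback that improves on the cut-set bounds.

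A loss at rational *channel gains* was discovered for the interference channel without feedback by Etkin and Ordentlich [6]. Their sumset inequalities use the independence of the inputs, whereas here a single encoder reacts to all past noise. Our converse is closer to the copying argument of Zhang and Yeung [7] and to the work of Manners [8], from which we take the idea of carrying out integer arithmetic by repeated use of the Cauchy–Schwarz inequality. Our codes borrow controlled invariance from geometric control [9], monomial constellations from interference alignment [10], [11], and the broadcasting of common information about past noise from Dueck [12].

Section II sets up the problem, and Section III gives the decoupling code. Section IV develops the outer bound, which Section V applies to rational covariances. Section VI treats almost every covariance, and Section VII states what remains open.

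## II. Definitions

At time $i$ the sender transmits $X_i\in\mathbb R$, and the vector of outputs is
$$\mathbf Y_i=BX_i+\mathbf Z_i,\qquad B=(1,\dots,1)^T .$$
The vectors $\mathbf Z_i\sim \mathrm N(0,K_z)$ are independent of each other and of the messages. The matrix $K_z$ has unit diagonal and rank $r$, where $2\le r<k$. Logarithms are to base two.

**Definition 1.** A code of length $n$ and rates $R_1,\dots,R_k$ has independent uniform messages $M_j\in\{1,\dots,L_j\}$, where $L_j=\lceil2^{nR_j}\rceil$. It consists of Borel encoding maps $X_i(\mathbf M,\mathbf Y_1,\dots,\mathbf Y_{i-1})$ and Borel decoders $\hat M_j(Y_{j1},\dots,Y_{jn})$.

A rate vector is achievable if some sequence of codes has vanishing error probability and $\limsup_n\frac1n\sum_i\mathsf E X_i^2\le P$. The capacity region $\mathscr C(P,K_z)$ is the closure of the set of achievable vectors. As usual, it is closed under lowering rates. Its largest sum rate is $C(P,K_z)$, and the pre-log is
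$$\gamma(K_z)=\limsup_{P\to\infty}\frac{C(P,K_z)}{\frac12\log(1+P)} .$$

We write $Z_{ji}=v_j^T\mathbf W_i$, where $\mathbf W_i$ is standard Gaussian in $\mathbb R^r$ and $v_1,\dots,v_k$ are unit vectors with Gram matrix $K_z$. The sender learns $\mathbf W_i$ from the feedback. Let $\Omega$ be the product of $k$ unit spheres of $\mathbb R^r$. The terms "dense" and "almost every" refer to $\Omega$ with its uniform measure. Since $\Omega$ is a connected real-analytic manifold, a polynomial that is not identically zero on $\Omega$ vanishes only on a closed, nowhere dense null set.

**Definition 2.** The matrix $K_z$ is in *general position* if every $r+1$ of the points $0,v_1,\dots,v_k$ are affinely independent.

Let $\mathcal V$ be the range of $K_z$. The spaces of *noise relations* and *output relations* are
$$\mathcal N=\mathcal V^\perp,\qquad \mathcal O=\{\sigma\in\mathcal N:\sigma^TB=0\}.$$
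Thus $\sigma^T\mathbf Y_i=(\sigma^TB)X_i$ for $\sigma\in\mathcal N$, and $\sigma^T\mathbf Y_i=0$ for $\sigma\in\mathcal O$. We write $\mathcal N(D)$ and $\mathcal O(D)$ for the relations supported in a set $D$. In general position, a nonzero noise relation has at least $r+1$ nonzero entries, and a nonzero output relation has at least $r+2$.

In general position, any set $I$ of $r$ receivers has a nonsingular noise covariance $K_I$. Letting these receivers cooperate gives a memoryless point-to-point channel, whose capacity is not increased by feedback. Therefore
$$\sum_{j\in I}R_j\le\tfrac12\log\big(1+P\,\mathbf 1^TK_I^{-1}\mathbf 1\big).\tag{1}$$
Averaging over $I$ gives the cut-set bound $\gamma(K_z)\le k/r$.

Both of our codes are built from the following device.

**Definition 3.** An *assisted code* carries $\ell$ bits to each receiver by using the channel $t$ times with feedback, after which the sender hands the same string of $b$ bits to all receivers. A *cost* $\kappa>0$ is attainable if there are assisted codes for all large $\ell$ with fixed $t$, bounded expected energy, vanishing error probability, and $\limsup b/\ell\le\kappa$.

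**Lemma 1.** If the cost $\kappa$ is attainable, then $C(P,K_z)\ge\frac{k}{2\kappa}\log(1+P)$ for every $P>0$.

*Proof.* Fix $0<R<\frac1{2\kappa}\log(1+P)$ and let $\ell=\lceil nR\rceil$. Run the assisted code, and send the common string in the remaining $n-t$ channel uses with a single-user AWGN code of power $P$. The rate of the string stays strictly below $\frac12\log(1+P)$, so this code can have vanishing maximal error probability. Every receiver sees an AWGN channel of unit variance, and the union bound completes the proof. ∎

## III. Decoupling Code: Controlled Invariant Noise

The LQG code of [3] stabilizes the system $\mathbf S_{i+1}=A\mathbf S_i+\mathbf Y_i$ with minimum power. We use the same system with a different goal, which is to confine its state to $r$ dimensions.

**Definition 4.** The matrix $K_z$ is *decouplable* if there is a matrix $A=\operatorname{diag}(a_1,\dots,a_k)$ with distinct real $a_j$ such that
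$$A\mathcal V\subseteq\mathcal V+\operatorname{span}(B).\tag{2}$$

In the language of [9], $\mathcal V$ is $(A,B)$-invariant. Taking orthogonal complements shows that (2) is equivalent to $A\mathcal O\subseteq\mathcal N$.

**Theorem 1.** If $K_z$ is decouplable, then $C(P,K_z)\ge\frac k{2r}\log(1+P)$ for every $P>0$. If it is also in general position, then $\gamma(K_z)=k/r$.

*Proof.* Adding a multiple of the identity to $A$, we may assume that all $a_j\ne0$. By (2), there is a row vector $C_0$ with $(A-BC_0)\mathcal V\subseteq\mathcal V$.

The pair $(A,B)$ is controllable, since its controllability matrix is a nonsingular Vandermonde matrix. Hence so is the pair induced by $(A-BC_0,B)$ on $\mathbb R^k/\mathcal V$. Place all poles of this quotient at zero, using an additional feedback that vanishes on $\mathcal V$. With $t=k-r$, we obtain a row vector $C_1$ such that
$$(A-BC_1)\mathcal V\subseteq\mathcal V,\qquad (A-BC_1)^t\,\mathbb R^k\subseteq\mathcal V .$$

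The encoder starts from $S_{j1}=2^{-\ell}M_j$, sends $X_i=-C_1\mathbf S_i$, and updates
$$\mathbf S_{i+1}=A\mathbf S_i+\mathbf Y_i=(A-BC_1)\mathbf S_i+\mathbf Z_i,\qquad i=1,\dots,t.$$
Since $\mathbf Z_i\in\mathcal V$, we have $\mathbf S_{t+1}\in\mathcal V$. All second moments are bounded uniformly in $\ell$.

The common string lists the $r$ coordinates of $\mathbf S_{t+1}$ in a fixed basis of $\mathcal V$, clipped to $[-\ell,\ell]$ and quantized with step $2^{-\ell}/\ell$. It has $r\ell+O(\log\ell)$ bits, and the probability of clipping vanishes. From
$$S_{j,t+1}=a_j^tS_{j1}+\sum_{i=1}^ta_j^{t-i}Y_{ji},$$
receiver $j$ finds $S_{j1}$ to within $O(2^{-\ell}/\ell)$, which determines $M_j$ for large $\ell$. The cost $r$ is thus attainable, and Lemma 1 and (1) give the claims. ∎

The converse will use a local test for decouplability. Assume general position and let $|D|=r+2$. Then $\mathcal N(D)$ has dimension two, and
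$$\text{an element of }\mathcal N(D)\text{ is determined by any two of its entries in }D.\tag{3}$$
The space $\mathcal O(D)$ is spanned by a single vector $\rho^D$, which has no zero entry in $D$. For a three-element set $p\subset D$, define
$$\Pi(D,p)=\big\{(\sigma_j/\rho^D_j)_{j\in p}:\sigma\in\mathcal N(D)\big\}.$$
By (3), this is a plane in $\mathbb R^3$. It contains $(1,1,1)$.

**Lemma 2.** For matrices in general position, the following hold.

(a) $K_z$ is decouplable if and only if $\Pi(D,p)=\Pi(\tilde D,p)$ for all $(r+2)$-sets $D,\tilde D$ with $|D\cup\tilde D|=r+3$ and all triples $p\subseteq D\cap\tilde D$. In particular, $K_z$ is decouplable if $k\le r+2$.

(b) If $k>2r$, then $K_z$ is not decouplable.

(c) If $k\ge r+3$, the matrices in general position that are not decouplable form an open dense set.

*Proof.* See Appendix A.

## IV. Outer Bound: Gluing Copies of a Code

The bound (1) applies to sets of receivers with nonsingular noise. It would improve if the outputs of such a set determined the output of one more receiver. General position rules this out within the channel. It can nevertheless happen among several copies of the channel that share some of their outputs.

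### A. Systems and Doubling

A *system* consists of a finite set $J$ of *terminals*, a *type* $\tau(j)\in\{1,\dots,k\}$ for each terminal, and subspaces $\mathcal O\subseteq\mathcal N\subseteq\mathbb R^J$. The channel is a system with one terminal of each type.

A set $F\subseteq J$ is *free* if $\mathcal N(F)=0$, and a *basis* is a maximal free set. If the rows of a matrix $G$ form a linear basis of $\mathcal N$, then $I\subseteq J$ is a basis exactly when the columns of $G$ outside $I$ form an invertible matrix.

To *double* a system along a free set $F$, take two copies of $J$ and identify the two copies of each terminal in $F$. Types are inherited. The new space $\mathcal N$ is the sum of the two copies of the old one, each extended by zeros, and likewise for $\mathcal O$. These sums are direct, because two relations that cancel must both be supported in $F$.

An *$m$-fold system* is one obtained from the channel by $\log m$ doublings. It has $\dim\mathcal N=m(k-r)$, so exactly $m(k-r)$ terminals lie outside each basis.

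**Definition 5.** A set $Q\subseteq J$ is *blind* if $\mathcal N(Q)$ is one-dimensional and is spanned by an element of $\mathcal O$ whose support is all of $Q$.

Removing any one terminal from a blind set leaves a free set.

### B. The Bound

**Theorem 2.** Suppose that an $m$-fold system has a blind set $Q$. Let $j_0\in Q$, and let $I$ be a basis containing $Q\setminus\{j_0\}$. There is a constant $c$, independent of $P$, such that every rate vector in $\mathscr C(P,K_z)$ satisfies
$$m\sum_{j=1}^kR_j-\sum_{j\in J\setminus(I\cup\{j_0\})}R_{\tau(j)}\le\frac m2\log(1+P)+c.\tag{4}$$
If $K_z$ is in general position, it follows that
$$\gamma(K_z)\le\frac kr-\frac1{r(rm+1)}.\tag{5}$$

The proof compares two estimates of the volume of the outputs on which decoding succeeds. Fix $n$ and the message sizes $L_1,\dots,L_k$. For an array $y\in\mathbb R^{J\times n}$, let $y_j$ be its rows and $y(i)$ its columns.

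A *realization* of a system consists of Borel maps $g_j:\mathbb R^n\to\{1,\dots,L_{\tau(j)}\}$, $j\in J$, and a Borel set $\mathcal G\subseteq\mathbb R^{J\times n}$. Writing $g(y)=(g_j(y_j))_{j\in J}$, we require the following on $\mathcal G$:

- **(R1)** $\|y_j\|\le3\sqrt{kn}$ for every $j$.
- **(R2)** $\rho^Ty(i)=0$ for every $\rho\in\mathcal O$ and every $i$.
- **(R3)** For every $\sigma\in\mathcal N$ and every $i$, the value $\sigma^Ty(i)$ is a Borel function of $g(y)$ and $y(1),\dots,y(i-1)$.

Condition (R3) expresses the causality of the encoder. Let $\mathcal G_\mu=\{y\in\mathcal G:g(y)=\mu\}$, let $\pi_I$ select the rows in a basis $I$, and define
$$\operatorname{vol}_I(\mathcal G)=\sum_\mu\lambda(\pi_I\mathcal G_\mu),$$
where $\lambda$ is Lebesgue measure on $\mathbb R^{I\times n}$.

In the rest of this section, $c$ denotes positive constants that depend only on $K_z$ and the doublings performed. We use the fact that a ball of radius $a\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi ea^2)^{n/2}$. Two lemmas are needed.

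**Lemma 3.** The sets $\pi_I\mathcal G_\mu$ are Borel, and $\operatorname{vol}_{\tilde I}(\mathcal G)\ge c^{-n}\operatorname{vol}_I(\mathcal G)$ for any two bases $I,\tilde I$.

*Proof.* By (R3), every $y\in\mathcal G_\mu$ solves equations of the form
$$Gy(i)=\phi_i(\mu,y(1),\dots,y(i-1)),\qquad i=1,\dots,n.$$
Given arbitrary rows in $I$, these equations determine the other rows one column at a time. Their solution set is therefore the graph of a Borel map on $\mathbb R^{I\times n}$. This proves the first claim.

The same holds for $\tilde I$, and the two parametrizations of the solution set are related by
$$y_{\tilde I}(i)=\Delta\, y_I(i)+\psi_i(\mu,y_I(1),\dots,y_I(i-1)).$$
Here $\Delta$ is the invertible matrix that converts $I$-coordinates to $\tilde I$-coordinates on $\ker G$. By Fubini's theorem, this triangular bijection multiplies Lebesgue measure by $|\det\Delta|^n$. ∎

**Lemma 4.** Suppose that a code of length $n$ has error probability at most $1/4$ and $\sum_i\mathsf EX_i^2\le2nP$. Then every $m$-fold system has a realization such that, for every basis $I$,
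$$\operatorname{vol}_I(\mathcal G)\ge c^{-n}\Big(L_1\cdots L_k\,(1+P)^{-n/2}\Big)^m.\tag{6}$$

*Proof.* We begin with $m=1$. Consider the event that all messages are decoded correctly, $\sum_iX_i^2\le8nP$, and $\sum_{j,i}Z_{ji}^2\le4kn$. By Markov's inequality, it has probability at least $1/4$.

On this event, the unit cube with lower corner $(\lfloor X_1\rfloor,\dots,\lfloor X_n\rfloor)$ lies in the ball of radius $\sqrt{8nP}+\sqrt n\le3\sqrt{n(1+P)}$. At most $(18\pi e(1+P))^{n/2}$ corners can therefore occur. Fix $u\in\mathbb Z^n$ such that the event occurs with corner $u$ with probability at least $c^{-n}(1+P)^{-n/2}$.

Let $g_j(y_j)=\hat M_j(y_j+u)$. Let $\mathcal G$ consist of the arrays that satisfy (R1) and
$$\sigma^Ty(i)=(\sigma^TB)(x_i-u_i)\qquad\text{for all }\sigma\in\mathcal N\text{ and all }i,$$
where $x_i$ is the encoder output for the messages $g(y)$ and the past outputs $y(s)+Bu_s$, $s<i$. Then (R2) and (R3) hold.

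On the selected event, the array with columns $\mathbf Y_i-Bu_i$ has rows of norm at most $\sqrt n+2\sqrt{kn}$, and it belongs to $\mathcal G_{\mathbf M}$. Given the messages and the past, the outputs in a basis $I$ are Gaussian with the fixed nonsingular covariance $K_I$. Their joint density over the block, given the messages, is thus at most $c^n$. Consequently,
$$c^{-n}(1+P)^{-n/2}\le\frac{c^n}{L_1\cdots L_k}\sum_\mu\lambda(\pi_I\mathcal G_\mu),$$
which is (6) for $m=1$.

Now suppose that $\mathcal G$ satisfies (6), and double the system along a free set $F$. Use the same maps $g_j$ on both halves, and let $\mathcal G^*$ consist of the arrays whose two halves both lie in $\mathcal G$. Every new relation is a sum of relations of the halves, so $\mathcal G^*$ satisfies (R1)–(R3).

Choose a basis $I\supseteq F$. The union $I^*$ of its two copies is free and has a complement of the right size, so it is a basis of the doubled system. For $z\in\mathbb R^{F\times n}$, let $f(z)$ be the sum over $\mu$ of the measure of the section of $\pi_I\mathcal G_\mu$ at $y_F=z$. Only those $\mu$ with $\mu_j=g_j(z_j)$ for all $j\in F$ contribute. Hence
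$$\operatorname{vol}_I(\mathcal G)=\int f,\qquad\operatorname{vol}_{I^*}(\mathcal G^*)=\int f^2 .$$
By (R1), $f$ vanishes outside a set of volume $c^n$. The Cauchy–Schwarz inequality gives
$$\operatorname{vol}_{I^*}(\mathcal G^*)\ge c^{-n}\operatorname{vol}_I(\mathcal G)^2,$$
and Lemma 3 extends the estimate to every basis. ∎

*Proof of Theorem 2.* For an achievable rate vector and large $n$, take the realization given by Lemma 4. Since $Q$ is blind, (R2) expresses $y_{j_0}$ as a fixed linear combination of the rows in $I$. Thus $\pi_Iy$ determines $g_j(y_j)$ for every $j\in I\cup\{j_0\}$.

Each point of $\mathbb R^{I\times n}$ therefore lies in at most $\prod_{j\notin I\cup\{j_0\}}L_{\tau(j)}$ of the sets $\pi_I\mathcal G_\mu$. By (R1),
$$\operatorname{vol}_I(\mathcal G)\le c^n\prod_{j\notin I\cup\{j_0\}}L_{\tau(j)}.$$
Comparing this with (6), taking logarithms, dividing by $n$, and letting $n\to\infty$ gives (4).

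To obtain (5), lower all rates to $R_{\min}=\min_jR_j$. The second sum in (4) has $m(k-r)-1$ terms, so
$$(rm+1)R_{\min}\le\tfrac m2\log(1+P)+c .$$
Next, average (1) for the original rates over the $r$-subsets of the other $k-1$ receivers. Their sum rate is at most $\frac{k-1}{2r}\log(1+P)+c$. Hence $\gamma(K_z)\le\frac{k-1}r+\frac m{rm+1}$, which is (5). ∎

**Example 1.** Let $r=4$ and $k=9$. Choose $v_1,\dots,v_8$ independently and uniformly on the sphere. The following statements hold almost surely.

The affine planes through $v_1,v_2,v_3$ and through $v_4,v_5,v_6$ meet at one point $w$. Choose $v_9$ on the circle where the plane through $w,v_7,v_8$ meets the sphere. The point $w$ is on no line through two of $0,v_1,\dots,v_6$, so this plane lies in no hyperplane through four of $0,v_1,\dots,v_8$. All but finitely many choices of $v_9$ therefore give general position, and we make such a choice.

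Double the channel along $\{1,2,3\}$. Let $Q$ consist of terminals $4,5,6$ of the first copy and $7,8,9$ of the second. Elements of $\mathcal N(Q)$ correspond to vectors common to the linear spans of the three triples, and these are the multiples of $w$. Since $w$ is an affine combination of each triple with nonzero coefficients, $Q$ is blind.

Bases have five elements, and the nine terminals outside $Q$ have distinct types. Thus (4) reads
$$\sum_jR_j\le\log(1+P)+c.$$
Theorem 4 below, applied to the first eight receivers, attains pre-log $2$. Hence $\gamma(K_z)=2$, whereas $k/r=9/4$.

## V. Rational Correlations: Pre-Log Loss

Example 1 relies on a geometric coincidence. We now show that for rational $K_z$ a similar coincidence can be manufactured, by adding up copies of a relation with suitable integer multiplicities, unless $K_z$ is decouplable.

**Theorem 3.** Let $K_z$ have rational entries and rank $r\ge3$, and let it be in general position. Then $\gamma(K_z)=k/r$ if $K_z$ is decouplable, and $\gamma(K_z)<k/r$ otherwise. In particular, equality holds whenever $k\le r+2$, and the inequality is strict whenever $k>2r$.

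By Theorem 1 and Lemma 2, it remains to prove the strict inequality when $K_z$ is not decouplable. In that case, after renumbering the receivers, Lemma 2(a) provides $(r+2)$-sets $D,\tilde D$ containing $p=\{1,2,3\}$ such that
$$\Pi(D,p)\cap\Pi(\tilde D,p)=\operatorname{span}\{(1,1,1)\}.\tag{7}$$
Since $K_z$ is rational, we can scale $\rho=\rho^D$ and $\tilde\rho=\rho^{\tilde D}$ so that their entries in $p$ are nonzero integers. Let $H$ be the largest absolute value of these six integers. In this section, $\mathcal N(D)$ and $\mathcal N(\tilde D)$ always refer to the original channel.

To *discard* terminals from a system means to remove them and keep only the relations that vanish on them. Discarding terminals and then doubling along a free set of remaining terminals has the same effect as doubling first and then discarding both copies. Also, a blind set of the reduced system is blind in the full system. We may therefore discard terminals at any stage of the search for a blind set.

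The next lemma extends each relation on $D$ or $\tilde D$ to enough terminals that it can be passed from copy to copy.

**Lemma 5.** Seven doublings, together with discarding, produce a system whose terminal set is a disjoint union $p\cup E\cup\tilde E$, with the following properties.

(i) Its noise relations are the vectors $e(\sigma)+\tilde e(\tilde\sigma)$ with $\sigma\in\mathcal N(D)$ and $\tilde\sigma\in\mathcal N(\tilde D)$. Here $e$ and $\tilde e$ are linear maps that preserve the entries in $p$. The vector $e(\sigma)$ vanishes on $\tilde E$, and $\tilde e(\tilde\sigma)$ vanishes on $E$. The vectors $e(\rho)$ and $\tilde e(\tilde\rho)$ are output relations.

(ii) The set $E$ contains disjoint pairs $E_0,E_1,E_2$ such that the entries of $e(\sigma)$ on any one of them determine $\sigma$. The same holds for $\tilde e$ and three disjoint pairs $\tilde E_0,\tilde E_1,\tilde E_2\subseteq\tilde E$.

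*Proof.* The set $p$ is free because $r\ge3$. Double along $p$, and keep only $D$ in the first copy and $\tilde D$ in the second. Property (i) holds, with $E$ and $\tilde E$ the respective copies of $D\setminus p$ and $\tilde D\setminus p$. Each contains $r-1\ge2$ different types.

We shall maintain (i), together with the following property and its analogue for $\tilde E$: the set $E$ contains at least two different types, every $j\in E$ has $\tau(j)\in D$, and $e(\sigma)_j=\pm\sigma_{\tau(j)}$ with a sign independent of $\sigma$. By (3), any two terminals of $E$ with different types then determine $\sigma$.

Let $F\subseteq E$ be a pair with different types. A relation supported in $F$ vanishes on $\tilde E$, so $\tilde\sigma=0$. It also vanishes on $p$, so $\sigma=0$. Thus $F$ is free.

Double along $F$, and discard $F$ and the second copy of $\tilde E$. If a surviving relation has parameters $(\sigma,\tilde\sigma)$ in the first half, its parameters in the second half must be $(-\sigma,0)$. Every such choice survives. The maintained properties therefore hold again, with the new $E$ consisting of both copies of $E\setminus F$ and the second copy of $p$.

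Apply this step three times: first to any pair in $E$, then to a pair of types $1,2$, and then to a pair of types $1,3$. The numbers of terminals of types $1,2,3$ in $E$ change as
$$(0,0,0)\to(1,1,1)\to(1,1,3)\to(1,3,5).$$
The final set contains three disjoint pairs of types $2,3$. Three further steps do the same for $\tilde E$. ∎

*Proof of Theorem 3.* We construct a blind set in three steps.

*Step 1: a grid of copies.* In the system of Lemma 5, single out the seven groups of terminals
$$\{1\},\ \{2\},\ \{3\},\ E_1,\ E_2,\ \tilde E_1,\ \tilde E_2 .$$
Let $\Lambda$ be the least power of two exceeding $H$, so that $\Lambda\le2H$. We form a system with one copy for each index
$$\alpha\in\{1,2\}^3\times\{1,\dots,\Lambda\}^4 .$$
The seven coordinates correspond to the seven groups. Two copies share a group exactly when their indices agree in its coordinate, and they share no other terminals.

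To build this system, start from a single copy. The range of one coordinate is doubled by doubling the current system along all terminals in all copies of the other six groups. That set is free: a relation supported in it vanishes on the unshared pairs $E_0$ and $\tilde E_0$ of every copy, and so is zero.

The construction takes $3+4\log\Lambda$ doublings. Counting the seven in Lemma 5, the grid is obtained by discarding terminals from an $m$-fold system with
$$m=2^{10}\Lambda^4\le2^{14}H^4 .$$
Each noise relation of the grid is uniquely a sum over the copies of terms $e(\sigma^\alpha)+\tilde e(\tilde\sigma^\alpha)$.

*Step 2: two chains.* Choose indices $\alpha(1),\dots,\alpha(2H)$ as follows.

- The $E_1$-coordinate of $\alpha(s)$ is $\lceil s/2\rceil$, and its $E_2$-coordinate is $\lfloor s/2\rfloor+1$.
- For $j\in p$, the coordinate of the group $\{j\}$ equals $1$ for exactly $|\tilde\rho_j|$ values of $s$, all satisfying $(-1)^s=\operatorname{sign}\tilde\rho_j$. It equals $2$ for the other values of $s$.
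- The remaining two coordinates equal $1$.

This is possible because $H+1\le\Lambda$ and there are $H$ values of $s$ of each parity. The indices are distinct. Consecutive members of this chain share a copy of $E_1$ or of $E_2$, which we call a *link*, and no third member of the chain contains that link.

Define a second chain $\tilde\alpha(1),\dots,\tilde\alpha(2H)$ in the same way, with $\tilde E_1,\tilde E_2$ in place of $E_1,E_2$, and with $-\rho_j$ in place of $\tilde\rho_j$. The chains may have members in common. This does no harm, because $e$ vanishes on $\tilde E$ and $\tilde e$ vanishes on $E$.

*Step 3: isolating one relation.* First, discard $E_0$ from every copy outside the first chain, and $\tilde E_0$ from every copy outside the second. A relation survives exactly when $\sigma^\alpha=0$ outside the first chain and $\tilde\sigma^\alpha=0$ outside the second.

Second, discard all links of both chains. By Lemma 5(ii), a relation survives this as well exactly when
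$$\sigma^{\alpha(s)}=(-1)^s\sigma,\qquad\tilde\sigma^{\tilde\alpha(s)}=(-1)^s\tilde\sigma,\qquad s=1,\dots,2H,$$
for some $\sigma\in\mathcal N(D)$ and $\tilde\sigma\in\mathcal N(\tilde D)$.

Third, for each $j\in p$, discard the copy of the group $\{j\}$ that has coordinate $1$. By the choice of the chains, the entry of our relation at that terminal is $\tilde\rho_j\sigma_j-\rho_j\tilde\sigma_j$. The relation therefore survives exactly when
$$\frac{\sigma_j}{\rho_j}=\frac{\tilde\sigma_j}{\tilde\rho_j},\qquad j=1,2,3 .$$
By (7) and (3), this holds exactly when $(\sigma,\tilde\sigma)$ is a multiple of $(\rho,\tilde\rho)$.

The surviving noise relations thus form a one-dimensional space. It is spanned by a signed sum of copies of $e(\rho)$ and $\tilde e(\tilde\rho)$, which is an output relation. The support of this relation is blind, and Theorem 2 gives
$$\gamma(K_z)\le\frac kr-\frac1{r\,(2^{14}rH^4+1)}<\frac kr.\tag{8}$$
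∎

**Remark 1.** Rationality was used only to realize the entries of $\rho$ and $\tilde\rho$ in $p$ as numbers of copies. The assumption $r\ge3$ was used only in Lemma 5. The smallest case in which the theorem gives a loss is $k=6$, $r=3$.

## VI. Generic Correlations: Full Pre-Log

We now show that the loss in Theorem 3 disappears under almost every perturbation of $v_1,\dots,v_k$.

**Theorem 4.** Let $2\le r<k$. For every $\epsilon>0$, there is an open set $\Omega_\epsilon\subseteq\Omega$ of full measure on which
$$C(P,K_z)\ge\frac k{2(r+\epsilon)}\log(1+P)\qquad\text{for all }P>0 .$$
Hence $\gamma(K_z)=k/r$ almost everywhere. If $r\ge3$ and $k\ge r+3$, then $\gamma$ is continuous at almost every point of $\Omega$ and discontinuous at a dense set of points.

The code represents inputs and noises by polynomials in the coordinates of $v_1,\dots,v_k$. A receiver that has identified such a polynomial can substitute $-v_t$ for $v_t$ in it. In effect, this reverses the sign of the noise at receiver $t$ alone. The following lemma supplies the conversion to real signals. We write $\mathcal B-\mathcal B$ for the set of differences of elements of $\mathcal B$.

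**Lemma 6.** Let $\mathcal A\subseteq\mathcal B$ be nonempty finite sets of real numbers. For each integer $\nu\ge2$, there are $\beta\in[0,1/\nu]^\nu$, $\delta>0$, and a finite set $\mathcal T\subset\mathbb R$ with the following properties.

(i) The numbers $\beta^Tx$, $x\in\mathcal B^\nu$, are at least $\delta$ apart for distinct $x$.

(ii) Every number in $[-\nu,\nu]$ is at distance less than $\delta/(2r)$ from $\beta^Tw+\omega$ for some $w\in\mathcal A^\nu$ and $\omega\in\mathcal T$.

(iii) $\log|\mathcal T|\le\nu\log\big(|\mathcal B-\mathcal B|/|\mathcal A|\big)+O(\log\nu)$ as $\nu\to\infty$.

*Proof.* See Appendix B.

*Proof of Theorem 4.* Let $\mathcal R_d$ be the additive group of functions on $\Omega$ given by integer polynomials of degree at most $d$ in the $kr$ coordinates. It is finitely generated and torsion-free, hence free, of some rank $h_d\le(d+1)^{kr}$. Given $\eta>0$, this polynomial growth lets us fix $d$ with $h_{d+1}\le(1+\eta)h_d$.

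For $t=1,\dots,k$, let $s_t$ be the substitution $v_t\mapsto-v_t$, and let $s_0$ be the identity. Since $\Omega$ is invariant under these sign changes, each $s_t$ is a well-defined involution of $\mathcal R_d$ and of $\mathcal R_{d+1}$. It respects sums and products.

Fix a $\mathbb Z$-basis of $\mathcal R_d$, and let $\mathcal A$ consist of the $q^{h_d}$ elements with coordinates in $\{1,\dots,q\}$. Let $\mathcal B\subset\mathcal R_{d+1}$ consist of $\mathcal A$ and all functions
$$\theta_1+\dots+\theta_k+v_j^Tw\qquad\text{and}\qquad-s_t\theta_t+v_j^Tw,$$
where $\theta_1,\dots,\theta_k\in\mathcal A$, $w\in\mathcal A^r$, and $1\le j,t\le k$.

In fixed bases, the elements of $\mathcal B-\mathcal B\subset\mathcal R_{d+1}$ and of $s_0\mathcal A+\dots+s_k\mathcal A\subset\mathcal R_d$ have integer coordinates of size $O(q)$. We can therefore fix $q\ge2$ so large that
$$|\mathcal B-\mathcal B|\le|\mathcal A|^{1+2\eta},\qquad|s_0\mathcal A+\dots+s_k\mathcal A|\le|\mathcal A|^{1+\eta}.\tag{9}$$

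Let $\Omega_\epsilon$ be the set of points in general position at which no nonzero element of $\mathcal B-\mathcal B$ vanishes. It is open and has full measure. At such a point, an element of $\mathcal B$ is determined by its value. Apply Lemma 6 to the sets of values of $\mathcal A$ and $\mathcal B$, with $\nu=\lceil\ell/\log|\mathcal A|\rceil$. For a vector $x$ of $\nu$ functions, let $\langle x\rangle$ be the value of $\beta^Tx$ at this point. Operations on such vectors are entrywise.

*Encoder.* Represent message $j$ by $\theta_j\in\mathcal A^\nu$. In channel uses $t=0,\dots,k$, send $\langle x_t\rangle$, where
$$x_0=\theta_1+\dots+\theta_k,\qquad x_t=-s_t\theta_t\quad(t\ge1).$$
These inputs are bounded uniformly in $\nu$. With probability tending to one, all coordinates $W_{tl}$ of $\mathbf W_0,\dots,\mathbf W_k$ lie in $[-\nu,\nu]$. The encoder then chooses $w_{tl}\in\mathcal A^\nu$ and $\omega_{tl}\in\mathcal T$ such that
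$$|W_{tl}-\langle w_{tl}\rangle-\omega_{tl}|<\delta/(2r).$$
The common string lists all the $\omega_{tl}$ and the $r$ vectors $\bar w_l=\sum_{t=0}^ks_tw_{tl}$. By (9) and Lemma 6(iii), its length is at most
$$r\big(1+(2k+3)\eta\big)\ell+O(\log\ell).$$

*Decoders.* Receiver $j$ subtracts $\sum_lv_{jl}\omega_{tl}$ from its output at time $t$. The result is at distance less than $\delta/2$ from $\langle y_{jt}\rangle$, where
$$y_{jt}=x_t+\sum_lv_{jl}w_{tl}\in\mathcal B^\nu .$$
By Lemma 6(i), the receiver identifies $y_{jt}$ as a vector of functions. Let $\varepsilon_{jt}=-1$ if $t=j$, and $\varepsilon_{jt}=1$ otherwise. Since $s_tv_{jl}=\varepsilon_{jt}v_{jl}$,
$$\sum_{t=0}^k\varepsilon_{jt}\,s_ty_{jt}=\sum_{t=1}^k(1-\varepsilon_{jt})\theta_t+\sum_lv_{jl}\bar w_l=2\theta_j+\sum_lv_{jl}\bar w_l .$$
The last sum is known from the common string, so the receiver obtains $\theta_j$.

With $\eta=\epsilon/(r(2k+3))$, the cost $r+\epsilon$ is attainable, and Lemma 1 gives the bound on $C(P,K_z)$.

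On the open set $\Omega_\epsilon$, we now have $k/(r+\epsilon)\le\gamma\le k/r$. At every point of the full-measure set $\bigcap_{i\ge1}\Omega_{1/i}$, the pre-log therefore equals $k/r$ and is continuous.

Finally, let $r\ge3$ and $k\ge r+3$. Points with rational coordinates are dense in $\Omega$, by stereographic projection. By Lemma 2(c), those that are in general position and not decouplable are also dense. At each of them $\gamma<k/r$ by Theorem 3, although every neighborhood contains points with $\gamma=k/r$. ∎

**Remark 2.** The code requires distinct polynomials to take distinct values. At a rational point, this fails once their coefficients are large. Theorem 3 shows that, under its hypotheses, no other code can avoid the resulting loss unless $K_z$ is decouplable.

## VII. Conclusion

The pre-log of the AWGN-BC with feedback is not determined by the ranks of the subsets of its noises and outputs. Almost every unit-diagonal covariance of rank $2\le r<k$ has pre-log $k/r$. A rational covariance of rank $r\ge3$ in general position has this pre-log exactly when its range is controlled invariant for a real diagonal system of the form used by the LQG code.

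Two questions are left open. The first is the exact pre-log at the rational covariances that suffer a loss, since we do not expect the gap in (8) to be sharp. The second is whether Theorem 3 extends to $r=2$, where the construction of Lemma 5 is unavailable.

## Appendix A: Proof of Lemma 2

(a) If $A\mathcal O\subseteq\mathcal N$ and the $a_j$ are distinct, then $\rho^D$ and $A\rho^D$ span $\mathcal N(D)$. Hence $\Pi(D,p)$ is spanned by $(1,1,1)$ and $(a_j)_{j\in p}$, and it does not depend on $D$.

Conversely, assume the stated equalities. If $k=r+1$, then $\mathcal O=0$ and any distinct $a_j$ will do, so let $k\ge r+2$. Any two $(r+2)$-sets containing $p$ are connected by exchanges of single elements outside $p$. Thus $\Pi(D,p)$ depends only on $p$.

For $D\supseteq\{1,2\}$, let $\sigma^D\in\mathcal N(D)$ be the relation with $\sigma^D_1=0$ and $\sigma^D_2=\rho^D_2$. Put $a_j=\sigma_j^D/\rho_j^D$ for $j\in D$, so that $a_1=0$ and $a_2=1$. For $j>2$, the number $a_j$ is the unique one with $(0,1,a_j)\in\Pi(D,\{1,2,j\})$. It therefore does not depend on $D$.

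If $a_i=a_j$ for some $i\ne j$, take $D\supseteq\{1,2,i,j\}$. Then $\sigma^D-a_i\rho^D$ is nonzero and has two zero entries in $D$, contrary to (3). So the $a_j$ are distinct.

Finally, $A\rho^D=\sigma^D\in\mathcal N$ for every $D\supseteq\{1,2\}$. The vectors $\rho^D$ with $D=\{1,\dots,r+1,j\}$, $j\ge r+2$, are linearly independent and span the $(k-r-1)$-dimensional space $\mathcal O$. Hence $A\mathcal O\subseteq\mathcal N$.

(b) Since $\mathcal V=\{(v_j^Tw)_j:w\in\mathbb R^r\}$, condition (2) provides an $r\times r$ matrix $\Phi$ and a vector $\xi$ such that
$$v_j^T(a_jI_r-\Phi)=\xi^T\qquad\text{for all }j,$$
where $I_r$ is the identity matrix. Multiply by the adjugate of $a_jI_r-\Phi$, take norms, and use $\|v_j\|=1$. This shows that every $a_j$ is a root of
$$\det(xI_r-\Phi)^2-\big\|\xi^T\operatorname{adj}(xI_r-\Phi)\big\|^2 .$$
This polynomial is monic of degree $2r$, so $k\le2r$.

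(c) General position is the nonvanishing of finitely many polynomials, none identically zero on $\Omega$. In general position, Cramer's rule turns each equality in (a) into the vanishing of a polynomial in the $r+3$ vectors involved.

If all these polynomials vanished identically on the product of $r+3$ spheres, then (a) would make every matrix in general position decouplable, for every $k$. This contradicts (b). For $k\ge r+3$, their common zero set in $\Omega$ is therefore closed and nowhere dense. ∎

## Appendix B: Proof of Lemma 6

Let $N=|\mathcal B-\mathcal B|$, and let $\zeta\in(0,1]$ be a lower bound on the absolute values of the nonzero elements of $\mathcal B-\mathcal B$. Put $\delta=\zeta/(4\nu N^\nu)$, and draw $\beta$ uniformly from $[0,1/\nu]^\nu$.

For each nonzero $x\in(\mathcal B-\mathcal B)^\nu$, condition on all entries of $\beta$ except one at which $x$ is nonzero. This gives
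$$\mathsf P(|\beta^Tx|<\delta)\le2\delta\nu/\zeta=\tfrac12N^{-\nu}.$$
By the union bound, some $\beta$ satisfies (i). Fix it.

Let $\delta_0=\delta/(4r)$, and let $\mathcal U$ be the union of the open intervals of radius $\delta_0$ around the points $\beta^Tw$, $w\in\mathcal A^\nu$. By (i), $\mathcal U$ has measure $2\delta_0|\mathcal A|^\nu$. It lies in $[-c_0,c_0]$, where $c_0=1+\max_{a\in\mathcal A}|a|$.

Choose $N_0\le2\nu/\delta_0+1$ points of $[-\nu,\nu]$ such that every point of this interval is within $\delta_0$ of one of them. If $\omega$ is uniform on $[-\nu-c_0,\nu+c_0]$, each chosen point lies in $\mathcal U+\omega$ with probability
$$p_0=\delta_0|\mathcal A|^\nu/(\nu+c_0).$$
After $\lfloor(\ln N_0)/p_0\rfloor+1$ independent shifts, the expected number of uncovered chosen points is less than one. Some set $\mathcal T$ of at most this many shifts therefore covers them all, which gives (ii). Since $\ln N_0=O(\nu)$ and $1/p_0=O(\nu^2)(N/|\mathcal A|)^\nu$, property (iii) follows. ∎
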